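# Learning XOS Functions from Pairwise Comparisons without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer who takes the best of $R$ additive offers has an XOS valuation with $R$ SUM trees. Balcan, Vitercik and White showed that such a valuation on $n$ items can be learned from pairwise comparisons in time $n^{O(1/\xi)}$, provided the learner is excused on pairs whose values lie within a factor $R^{\xi}$. Even for two trees, the exponent diverges as this separation approaches 1.

We show that the separation can be removed altogether, and we bound the cost from both sides. Our algorithm has no separation and runs in time $n^{O(R)}$, for every distribution and arbitrary real weights. It uses polynomials of degree $R$. We construct examples on which degree $R$ is necessary, and on which $Q$ statistical queries of tolerance $\tau$ fail unless $Q/\tau^2=\Omega_R(n^R)$. The algorithm extends to every function that is the dominant root of a polynomial with linear coefficients. Under a standard lattice assumption, this extension is impossible if the two test sets may be correlated.

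## 1 Introduction

A seller who wants to understand a customer can usually find out which of two bundles she prefers, but seldom by how much. Balcan, Vitercik and White [BVW16] asked which valuations can be learned from such information. Most of their guarantees involve a *separation* $\alpha$: the learned comparator must be correct only on pairs whose values differ by a factor of $\alpha$. For general submodular and XOS functions, they prove that a large separation is unavoidable.

The situation is less clear for valuations with short descriptions. Suppose a customer has two possible uses for a bundle, values items additively in each use, and picks the better one. Her valuation has only $2n$ parameters, yet the algorithm of [BVW16] takes time $n^{O(1/\gamma)}$ to reach separation $1+\gamma$. There appears to be a good reason. The bundles worth at most a given amount form an intersection of two halfspaces, and learning such intersections in polynomial time is a long-standing open problem. We show that comparisons allow the learner to avoid that problem.

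### 1.1 Our Results

In Section 3, we show that XOS functions with $R$ trees are learnable **with no separation** in time polynomial in $n^R$ and $1/\epsilon$. To our knowledge, no polynomial-time algorithm was known even for $R=2$. The result follows from a theorem about *dominant roots*: functions $f$ for which $f(S)$ is the rightmost root of a polynomial whose coefficients are linear in known features of $S$. Table 1 lists the main consequences.

| Function class | Separation | Sample complexity |
|---|---|---|
| XOS with $R$ trees [BVW16] | $R^\xi$ | $\tilde O(n^{1/\xi}/\epsilon^3)$ |
| XOS with $R$ trees | 1 | $\tilde O(n^{R+1}/\epsilon^3)$ |
| Sums of $k$ budget-additive functions | 1 | $\tilde O(n^{2^k+1}/\epsilon^3)$ |
| Sums of $k$ square roots of additive functions | 1 | $\tilde O(n^{3\cdot 2^{k-1}}/\epsilon^3)$ |
| Dominant roots of degree $R$ over $N$ features | 1 | $\tilde O(R^3N^3/\epsilon^3)$ |

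*Table 1. Running times are polynomial in the sample size. Except in the last row, $R$ and $k$ are constants.*

In Section 3.1, we limit further improvement. We construct XOS functions with $R$ trees that take just two values on the support of the distribution, so that comparisons reveal no more than a binary label. For these functions and fixed $R$:

- statistical query algorithms need $Q/\tau^2=\Omega(n^R)$, even if they see function values;
- linear separators need $\Omega(n^{R/2})$ features, however the features are chosen;
- polynomial separators need degree $R$, exactly the degree our algorithm uses.

These bounds are unconditional, but they concern restricted kinds of algorithms.

In Section 4, we show that our general theorem depends on the two test sets being independent, as they are in [BVW16]. With correlated pairs, dominant roots are still learnable from values by linear algebra, but learning them from comparisons is cryptographically hard.

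Section 5 treats other function classes. In particular, intersections of a constant number of halfspaces over the cube are PAC-learnable in polynomial time if examples can be compared by their worst constraint violation.

### 1.2 Our Techniques

The algorithm of [BVW16] looks for linear separators between everything below one landmark and everything above another. Without separation, such separators require too many features. Every intersection of two halfspaces can be encoded as a sublevel set of a two-tree function (see Section 4). Representing all these sets requires polynomials of degree $\Omega(n)$ [She13], and $n^{\Omega(\log n)}$ features of any kind [BMT19].

We ask less of each separator. It must distinguish a narrow *window* of values from the values well below it, and may behave arbitrarily above the window. A polynomial of degree $R$ does this as soon as the gap below the window exceeds $R-1$ times its width.

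The learner cannot see widths or gaps. However, a window that is too wide multiplies the distance from a lower reference value by at least $1+1/(R-1)$. On the Boolean cube, these distances occupy only polynomially many scales. Hence, once the sorted sample is cut into enough windows, almost every pair of windows can be separated.

### 1.3 Related Work

Balcan and Harvey [BH11] studied learning submodular functions from values. The trade-off between the factor $R^\xi$ and the time $n^{O(1/\xi)}$ is due to Balcan, Constantin, Iwata and Wang [BCIW12], and [BVW16] carried it over to comparisons. Kane, Lovett, Moran and Zhang [KLMZ17] use comparisons to reduce the number of queries needed for a single halfspace. Ge, Juba and Vorobeychik [GJV24] study comparisons of linear utilities. From labels alone, Alman, Patel and Servedio [APS26] learn intersections of two halfspaces in time $2^{\tilde O(\sqrt n)}$.

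Several of our tools are borrowed. Multiplying linear forms to describe a union of hyperplanes is the idea behind generalized PCA [VMS05], which needs numerical values. Our estimate for $P'/P$ is the classical one behind Newton's method, and this quantity is the barrier function of [BSS12]. Lemma 1 is a form of a lemma of Goemans (see [Rad98]).

Klivans and Sherstov [KS07] and Tiegel [Tie24] proved statistical query lower bounds for intersections of $R$ halfspaces. Tiegel's $n^{\Omega(R)}$ bound is the closest to ours, and we follow him in using one quadratic for each level of a hidden sum. Those results concern binary labels. Our construction also makes the numerical value of the maximum useless to the learner, and it attains the exponent $R$. The query-counting argument is standard [BFJ+94, Szö09].

## 2 Preliminaries

### 2.1 Combinatorial Functions

An *affine* set function has the form $w(S)=w_0+\sum_{i\in S}w_i$ for $S\subseteq[n]$. It is *additive* if $w_0=0$ and all $w_i\ge0$. A function is *XOS with $R$ trees* if it is the maximum of $R$ additive functions.

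A *monomial of degree $d$* is a function $S\mapsto\mathbf 1[T\subseteq S]$ with $|T|=d$. There are at most $(n+1)^d$ monomials of degree at most $d$. The notation $\tilde O$ hides logarithmic factors, including those in the confidence parameter $1/\delta$.

### 2.2 Learning Model

We use the model of [BVW16]. The learner receives independent sets from an unknown distribution $\mathcal D$, and may ask whether $f(S)\le f(S')$ for any two of them. It outputs a comparator $g$ that names the larger of two sets.

The *error at separation $\alpha$* is the probability, over independent $S,S'\sim\mathcal D$, that one value exceeds $\alpha$ times the other and $g$ names the wrong set. The learner must achieve error at most $\epsilon$ with probability $1-\delta$. *No separation* means $\alpha=1$, so only exact ties are excused. In that case we allow negative values.

Our comparators order sets by a score $\sigma$. Define
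$$\ell_\sigma(S,S')=\mathbf 1\big[f(S)\ne f(S')\ \text{ and }\ (f(S)-f(S'))(\sigma(S)-\sigma(S'))\le0\big].$$
The error with no separation is at most $\mathbb E\,\ell_\sigma$, however ties in $\sigma$ are broken.

## 3 General Framework for Learning without Separation

Fix a known, efficiently computable feature map $\psi:2^{[n]}\to\{0,1\}^N$ whose first coordinate is always 1.

**Definition 1 (dominant root).** A real function $f$ is a *dominant root of degree $R$ over $\psi$* if there are $c_0,\dots,c_{R-1}\in\mathbb R^N$ such that, for every $S$, the value $f(S)$ is a root of
$$P_S(t)=t^R+\sum_{k=0}^{R-1}\langle c_k,\psi(S)\rangle\,t^k,$$
and every complex root of $P_S$ has real part at most $f(S)$.

The $p$-th roots of additive functions used in [BVW16] correspond to $P_S(t)=t^p-w(S)$. A maximum of affine functions corresponds to $P_S(t)=\prod_j(t-w_j(S))$.

**Definition 2 (scales).** The *scale* of a real number $y\neq0$ is $\lfloor\log_2|y|\rfloor$. A function $f$ has *at most $\Gamma$ scales* if, for every real $t$, the nonzero numbers $f(S)-t$ have at most $\Gamma$ different scales.

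**Overview of the algorithm and analysis.** We sort the sample and cut it into blocks. For each block, we find a halfspace that contains it and excludes as many of the lowest blocks as possible. Membership in this halfspace is evidence that a set lies above the excluded blocks, and a set is scored by the strongest such evidence. The halfspace may exclude sets far above its own block. This does no harm, since those sets obtain their scores from other halfspaces.

> **Algorithm 1.** *Input:* $\psi,R,\Gamma,\epsilon,\delta$ and a comparison oracle.
>
> 1. Set $L=\lceil16R\Gamma/\epsilon\rceil$. Draw $m$ sets, where $m$ is a multiple of $L$ large enough for Claim 3.
> 2. Sort them by increasing value, breaking ties arbitrarily. Cut the list into consecutive blocks $B_1,\dots,B_L$ of equal size.
> 3. For each $j$, find the largest $a_j\in\{0,\dots,j-1\}$ for which some $v_j\in\mathbb R^N$ satisfies
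> $$\langle v_j,\psi(S)\rangle\ge0\ \text{ on }B_j,\qquad \langle v_j,\psi(S)\rangle\le-1\ \text{ on }B_1\cup\dots\cup B_{a_j}.$$
> 4. Output the score $\sigma(S)=\max\big(\{0\}\cup\{a_j:\langle v_j,\psi(S)\rangle\ge0\}\big)$.

**Theorem 1.** *Let $f$ be a dominant root of degree $R\ge2$ over $\psi$ with at most $\Gamma$ scales. For every distribution, Algorithm 1 uses $m=\tilde O(R\Gamma N/\epsilon^3)$ examples, runs in time polynomial in $m$ and $n$, and achieves $\mathbb E\,\ell_\sigma\le\epsilon$ with probability $1-\delta$. One may always take $\Gamma=\tilde O(R^2N^2)$.*

*Proof.* Step 3 is well defined because $a_j=0$ is always feasible. It solves at most $L^2$ linear programs with entries in $\{0,\pm1\}$, so the running time does not depend on the parameters of $f$.

For a sample set $S\in B_j$ we have
$$a_j\le\sigma(S)\le j-1. \tag{1}$$
The first inequality holds because the $j$-th halfspace contains $S$. The second holds because every halfspace with $a_i\ge j$ excludes $S$.

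Let $\mathrm{lo}_j$ and $\mathrm{hi}_j$ be the smallest and largest values of $f$ on $B_j$. Call a pair $i<j$ *unresolved* if $\mathrm{lo}_i<\mathrm{hi}_j$ and $a_j<i$. By (1), two sample sets with $\ell_\sigma=1$ lie either in the same block or in an unresolved pair of blocks.

Claim 2 below bounds the number of unresolved pairs by $((R-1)\Gamma+2)L$. Hence the number of unordered sample pairs with $\ell_\sigma=1$ is at most
$$((R-1)\Gamma+3)L\,(m/L)^2\le 2R\Gamma m^2/L.$$
Since $\binom m2\ge m^2/4$, they form a fraction at most $8R\Gamma/L\le\epsilon/2$ of all pairs. Claim 3 then gives $\mathbb E\,\ell_\sigma\le\epsilon$. The general bound on $\Gamma$ is Claim 4. ∎

We begin by constructing the separators for windows.

**Claim 1.** *For $t\in\mathbb R$ and $\eta\ge0$, the function $\Phi(S)=\eta P_S'(t)-P_S(t)$ is linear in $\psi(S)$, and*
$$\Phi(S)\ge0\ \text{ if }\ t-\eta\le f(S)\le t,\qquad \Phi(S)<0\ \text{ if }\ f(S)<t-R\eta.$$

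*Proof.* Linearity follows from Definition 1, since $\psi$ includes a constant feature. The polynomial $P_S$ is monic and has no real root above $f(S)$, so it is positive on $(f(S),\infty)$. If $f(S)=t$, this gives $P_S(t)=0$ and $P'_S(t)\ge0$, so $\Phi(S)\ge0$.

Now suppose $f(S)<t$. Summing over the roots $z$ of $P_S$ with multiplicity,
$$\frac{P_S'(t)}{P_S(t)}=\sum_z\operatorname{Re}\frac1{t-z}=\sum_z\frac{t-\operatorname{Re}z}{|t-z|^2}.$$
Each term is positive and at most $1/(t-\operatorname{Re}z)\le1/(t-f(S))$. The term for $z=f(S)$ equals this bound. Therefore
$$\frac{\eta}{t-f(S)}-1\ \le\ \frac{\Phi(S)}{P_S(t)}\ \le\ \frac{R\eta}{t-f(S)}-1.$$
Both assertions follow because $P_S(t)>0$. ∎

The next claim is deterministic: it holds for every sample.

**Claim 2.** *There are at most $((R-1)\Gamma+2)L$ unresolved pairs.*

*Proof.* Write $\eta_j=\mathrm{hi}_j-\mathrm{lo}_j$ and $d_{ij}=\mathrm{lo}_j-\mathrm{hi}_i\ge0$ for $i<j$. If $d_{ij}>(R-1)\eta_j$, then $\mathrm{hi}_i<\mathrm{hi}_j-R\eta_j$. Claim 1, with $t=\mathrm{hi}_j$ and $\eta=\eta_j$, then gives a linear function that is nonnegative on $B_j$ and negative on $B_1\cup\dots\cup B_i$. Rescaling it shows that $a_j\ge i$. Thus every unresolved pair satisfies
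$$d_{ij}\le(R-1)\eta_j.$$

First consider unresolved pairs with $d_{ij}>0$, and fix $i$. If $(i,j)$ is such a pair and $j'>j$, then
$$d_{ij'}\ge d_{ij}+\eta_j\ge\Big(1+\frac1{R-1}\Big)d_{ij}.$$
Since $(1+\frac1{R-1})^{R-1}\ge2$, at most $R-1$ of these distances have any one scale. All of them have the form $f(S)-\mathrm{hi}_i$. So there are at most $(R-1)\Gamma$ for each $i$.

Now consider unresolved pairs with $d_{ij}=0$. Since $\mathrm{lo}_i<\mathrm{hi}_j$, either $\mathrm{lo}_i<\mathrm{hi}_i=\mathrm{lo}_j$ or $\mathrm{hi}_i=\mathrm{lo}_j<\mathrm{hi}_j$. The blocks are sorted, so the first case occurs for at most one $i$ given $j$, and the second for at most one $j$ given $i$. This adds at most $2L$ pairs. ∎

Generalization follows from the usual argument for U-statistics (see [CLV08]).

**Claim 3.** *Let $U(\sigma)$ be the average of $\ell_\sigma$ over all $\binom m2$ sample pairs. A sample of size*
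$$m=O\big(\epsilon^{-2}(LN\log(LN/\epsilon)+\log(1/\delta))\big)$$
*ensures, with probability $1-\delta$, that $\mathbb E\,\ell_\sigma\le U(\sigma)+\epsilon/2$ for every score of the form in Step 4.*

*Proof.* By Sauer's lemma, homogeneous halfspaces in $\mathbb R^N$ label any $m$ sets in at most $(m+1)^N$ ways. Scores therefore have at most $\Pi=(L(m+1)^N)^L$ restrictions to these sets.

Let $Z=\sup_\sigma(\mathbb E\,\ell_\sigma-U(\sigma))$. The statistic $U(\sigma)$ is an average, over permutations of the sample, of the mean loss on $\lfloor m/2\rfloor$ disjoint pairs. For each permutation these pairs are independent. Convexity of the supremum, symmetrization and Massart's finite class lemma give
$$\mathbb EZ\le2\sqrt{2\ln\Pi/\lfloor m/2\rfloor}.$$
Changing one example changes $Z$ by at most $2/m$. By McDiarmid's inequality, $Z\le\mathbb EZ+\sqrt{2\ln(1/\delta)/m}$ with probability $1-\delta$. The stated $m$ makes this at most $\epsilon/2$. ∎

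It remains to count scales. This is where we use the fact that the features are Boolean.

**Lemma 1.** *For every $v\in\mathbb R^d$, the nonzero numbers $\langle v,z\rangle$ with $z\in\{0,1\}^d$ have $O(d\log 2d)$ scales.*

*Proof.* List the scales that occur, and choose one number from every second scale, obtaining $q$ numbers. Each is more than twice the previous one in absolute value, so their $2^q$ subset sums are distinct. Each subset sum equals $\langle v,z\rangle$ for some $z\in\{0,\dots,q\}^d$. Hence $2^q\le(q+1)^d$, and $q=O(d\log2d)$. ∎

**Claim 4.** *A dominant root of degree $R\ge 2$ over $\psi$ has $O(R^2\log R\cdot N^2\log^2 2N)$ scales.*

*Proof.* Fix $t$ and write $P_S(t+y)=\sum_{k=0}^Rb_k(S)y^k$. Each $b_k$ is linear in $\psi(S)$, so its nonzero values have $O(N\log2N)$ scales.

Suppose $y=f(S)-t\ne0$. The terms $b_k(S)y^k$ sum to zero, and the last is nonzero. So the two largest in absolute value are nonzero and within a factor $R$ of each other. If their indices are $i<k$, then
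$$\big|(k-i)\log_2|y|-\log_2|b_i(S)|+\log_2|b_k(S)|\big|\le\log_2R.$$
Given $i$, $k$ and the scales of $b_i(S)$ and $b_k(S)$, this leaves $O(\log R)$ possibilities for the scale of $y$. ∎

This completes the proof of Theorem 1. For XOS functions, we can count scales more economically.

**Corollary 1.** *Maxima of $R$ affine functions, including XOS functions with $R$ trees, are learnable with no separation in time polynomial in $(n+1)^R$, $1/\epsilon$ and $\log(1/\delta)$. For fixed $R$, the sample complexity is $\tilde O(n^{R+1}/\epsilon^3)$. The same holds for minima.*

*Proof.* The coefficients of $\prod_j(t-w_j(S))$ are linear combinations of monomials of degree at most $R$, so we may take $N\le(n+1)^R$. Each number $f(S)-t$ equals some $w_j(S)-t$. Lemma 1 with $d=n+1$ therefore gives $\Gamma=O(Rn\log2n)$. Now apply Theorem 1. For minima, reverse the oracle's answers and learn $-f$. ∎

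### 3.1 Lower Bounds

We now show that the exponent must grow linearly with $R$ for two broad kinds of algorithms. The first kind uses statistical queries [Kea98], which we allow to see pairs of sets and their values. A query is a function $\phi$ with range $[-1,1]$. Its answer is any number within $\tau$ of
$$\mathbb E\,\phi(S,f(S),S',f(S')),$$
where $S,S'\sim\mathcal D$ are independent. In particular, a query may depend on the outcome of comparing $S$ with $S'$. The second kind uses linear separators in a fixed feature space, as Algorithm 1 and the algorithms of [BVW16] do.

**Theorem 2.** *Let $n\ge8R^2$. There are a distribution $\mathcal D$ and a family $\mathcal G$ of XOS functions with $R$ trees that take only two values, low and high, on the support of $\mathcal D$. The ratio of these values exceeds $\alpha=1+1/(4R^2)$, and the following statements hold.*

1. *Suppose a learner makes $Q$ queries of tolerance $\tau\le1/8$ and, for every $f\in\mathcal G$, has error below $1/8$ at separation $\alpha$ with probability at least $1/2$. Then, with $K_0=\lfloor108(Q+1)/\tau^2\rfloor+1$,*
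$$\frac{Q+1}{\tau^2}\ge\frac1{108}\Big(\frac n{8R^2}\Big)^R\qquad\text{and}\qquad\frac1{\tau^2}\ge\frac1{18}\Big(\frac{\sqrt n}{12R\ln K_0}\Big)^R.$$
2. *Suppose a map $\psi:2^{[n]}\to\mathbb R^N$ admits, for every $f\in\mathcal G$, a linear function that is positive on the high sets and negative on the low sets. Then $N\ge(n/8R^2)^{R/2}$.*
3. *For some $f\in\mathcal G$, no polynomial of degree less than $R$ is nonnegative on the high sets and negative on the low sets.*

*Proof.* **The construction.** Let $M$ be the largest power of two with $2R^2M^2\le n$. Then $M\ge2$ and $M^2>n/(8R^2)$. Put $p=\binom{2R}2$. The items are the tuples $(i,j,u,v)$ with $1\le i<j\le2R$ and $u,v\in[M]$. There are $pM^2\le n$ of them, and any remaining items have weight zero. Let $\mathcal D$ be the distribution of
$$S_x=\{(i,j,x_i,x_j):i<j\}$$
for uniform $x\in[M]^{2R}$.

The family $\mathcal G$ has one function $f_c$ for each choice of colorings $c_1,\dots,c_{2R}:[M]\to\{\pm1\}$. Its trees are indexed by the $R$ numbers in $A=\{2R-2,\,2R-6,\,\dots,\,-2R+2\}$. Tree $a$ gives item $(i,j,u,v)$ the weight
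$$8-\frac{2R+a^2}{p}-2c_i(u)c_j(v)+\frac{2a\,(c_i(u)+c_j(v))}{2R-1}.$$
Since $|a|\le2R-2$, the last three terms have absolute values at most $2$, $2$ and $4$. So all weights are nonnegative.

Let $Y=\sum_ic_i(x_i)$ and $\chi_c(x)=\prod_ic_i(x_i)$. Using $Y^2=2R+2\sum_{i<j}c_i(x_i)c_j(x_j)$, we find that tree $a$ has value $8p-(Y-a)^2$ on $S_x$. If $\chi_c(x)=-1$, then $Y\in A$. Otherwise, the distance from $Y$ to $A$ is exactly 2. Therefore
$$f_c(S_x)=\begin{cases}8p&\text{if }\chi_c(x)=-1,\\ 8p-4&\text{if }\chi_c(x)=1.\end{cases}$$
The ratio of the two values is $1+1/(2p-1)>\alpha$.

**Part 1.** Consider $K$ targets whose functions $\chi_c$ have pairwise correlations at most $\tau^2/18$ in absolute value. We show that
$$K\le108(Q+1)/\tau^2. \tag{2}$$

On $(S_x,S_{x'})$, any query can be written as
$$\phi_0+\phi_1\chi_c(x)+\phi_2\chi_c(x')+\phi_3\chi_c(x)\chi_c(x'),$$
where the functions $\phi_i(x,x')\in[-1,1]$ do not depend on $c$. Call $\mathbb E\phi_0$ the *default answer*. It is valid unless one of the other three terms has expectation exceeding $\tau/3$ in absolute value.

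Each such expectation is the inner product of $\phi_i$ with a unit vector $e_c$. For different targets, these vectors have inner products at most $\tau^2/18$ in absolute value. If $k$ targets have $|\langle\phi_i,e_c\rangle|>\tau/3$, then Cauchy–Schwarz, with suitable signs, gives
$$(k\tau/3)^2\le\Big\|\sum\pm e_c\Big\|^2\le k+k^2\tau^2/18.$$
So $k\le18/\tau^2$, and the default answer is invalid for at most $54/\tau^2$ targets.

Let the oracle give the default answer whenever it is valid. Fix the learner's coins, and let $g$ be its output when all answers are default answers. The error of $g$ is itself the expectation of a query. Its default answer is $1/4$, because on every pair $g$ errs for exactly one of the four combinations of values. Hence, for all but $54(Q+1)/\tau^2$ targets, the learner outputs $g$ and has error at least $1/4-\tau\ge1/8$. Averaging over the coins proves (2).

For the first inequality, let each $c_i$ range over the rows of an $M\times M$ Sylvester–Hadamard matrix. This gives $M^{2R}>(n/8R^2)^R$ orthogonal functions $\chi_c$, to which (2) applies.

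For the second, Hoeffding's inequality and a union bound give $K_0$ vectors in $\{\pm1\}^M$ with pairwise correlations at most $\sqrt{4\ln K_0/M}$ in absolute value. From each vector, form a target by using it for all $2R$ colorings. These targets have correlations at most $(4\ln K_0/M)^R$. Since $K_0$ violates (2), we must have
$$\tau^2/18<(4\ln K_0/M)^R\le(12R\ln K_0/\sqrt n)^R.$$

**Part 2.** For the orthogonal family, $(\chi_c(x))_{c,x}$ is a Hadamard matrix of order $M^{2R}$. Forster [For02] proved that a real matrix with the same signs as a Hadamard matrix of order $K$ has rank at least $\sqrt K$. Thus $N\ge M^R$.

**Part 3.** Take every $c_i$ to have mean zero. On $S_x$, a monomial of degree less than $R$ depends on at most $2R-2$ coordinates of $x$, so it is orthogonal to $\chi_c$. A polynomial with the stated signs would have strictly negative inner product with $\chi_c$, a contradiction. ∎

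For fixed $R$ and polynomially many queries, Part 1 gives $1/\tau^2=\tilde\Omega(n^{R/2})$. This quantity is the statistical query analogue of sample size. Like other examples built from parities, the family $\mathcal G$ can be learned by Gaussian elimination, so it gives no lower bound against arbitrary algorithms.

## 4 Correlated Pairs Analysis

The proof of Theorem 1 uses independence to argue that two test sets rarely fall in an unresolved pair of blocks. We now show that this assumption matters. In the *correlated model*, the learner receives $m$ independent pairs from an arbitrary distribution on pairs of sets. It may compare any two of the $2m$ sets, and it is tested on a fresh pair.

With exact values, correlation causes no difficulty. Put $V_S(t)=(t^k\psi(S))_{k=0}^R$, and let $V$ be the span of the vectors $V_S(f(S))$ over $m$ independent examples. For a new set $S$, predict the largest real $t$ with $V_S(t)\in V$, if one exists. The coefficient vector of $P$ is orthogonal to $V$, so every such $t$ is a root of $P_S$ and is at most $f(S)$. The prediction is therefore exact whenever $V_S(f(S))\in V$.

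Among $m+1$ vectors in $\mathbb R^{(R+1)N}$, at most $(R+1)N$ lie outside the span of the others. So the prediction fails with probability at most $(R+1)N/(m+1)$. Applying this to each marginal handles correlated pairs, using only linear algebra and univariate root finding. For comparisons, we have the following obstruction.

**Theorem 3.** *Consider learning from comparisons, with no separation, in the correlated model.*

1. *For fixed $R$, a polynomial-time learner for XOS functions with $R$ trees yields a polynomial-time PAC learner for intersections of $R$ halfspaces over $\{0,1\}^n$.*
2. *A learner for dominant roots running in time $\mathrm{poly}(n,N,R,1/\epsilon,1/\delta)$ yields a PAC learner for intersections of $R$ halfspaces running in time $\mathrm{poly}(n,R,1/\epsilon,1/\delta)$.*

Klivans and Sherstov [KS09] proved that polynomial-time learning of intersections of $n^c$ halfspaces, for any constant $c>0$, gives a polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem. So Theorem 1 does not extend to correlated pairs unless that problem is easy.

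*Proof.* Write the target as $\{x:h_0(x)>0,\dots,h_{R-1}(x)>0\}$. We may assume that the $h_j$ are affine functions with odd integer values. In each part, we choose a nowhere-zero function $f_0$ that is negative exactly on the target, and a bound $\Lambda>\max|f_0|$.

For each $x$ and each $k$-bit integer tag $r$, we will define sets $S_{x,r}$ and $S'_r$ that do not depend on the target. We will also define a function $f$ in the required class such that, for some constant $C$,
$$f(S_{x,r})=C+2\Lambda r+f_0(x),\qquad f(S'_r)=C+2\Lambda r. \tag{3}$$

Given (3), turn each labeled example $x$ into a pair $(S_{x,r},S'_r)$ with a fresh uniform tag. Sets with different tags are ordered by their tags, and the order within a pair is given by the label. So we can answer every comparison if the tags are distinct. The learner's sample size $m$ is polynomial in $k$ and the other parameters, so some $k=O(\log(nR/\epsilon\delta))$ makes the collision probability at most $m^22^{-k}\le\delta$. To classify a new $x$, apply the learned comparator with a fresh tag. With probability $1-2\delta$, this randomized classifier has error at most $\epsilon$.

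**Part 1.** Take $f_0=\max_j(-h_j)$. Use one item for each of the $2n$ literals, one for each tag bit, and a special item $*$. Let $S_{x,r}$ contain the true literals of $x$ and the 1-bits of $r$. Let $S'_r$ contain $*$ and the 1-bits of $r$.

Each $-h_j(x)$ can be written as a sum of real weights on the $n$ true literals. Adding a large constant $H$ to all literal weights makes them nonnegative. In every tree, give $*$ the weight $nH$ and tag bit $b\in\{0,\dots,k-1\}$ the weight $2\Lambda2^b$. This gives (3) with $C=nH$.

**Part 2.** Put $h_R=1$, choose $\beta>R\max_{j,x}|h_j(x)|$, and define
$$P_x(t)=\sum_{j=0}^Rh_j(x)\,\beta^{R^2-j^2}t^j.$$
At $t=\pm\beta^{2j}$, term $i$ has absolute value $|h_i(x)|\beta^{R^2+j^2-(i-j)^2}$. So term $j$ outweighs all the others together. Consequently, for each $j<R$, there is a real root with absolute value in $(\beta^{2j},\beta^{2j+2})$. It is positive if $h_j(x)h_{j+1}(x)<0$, and negative otherwise. This accounts for all $R$ roots. The largest root, which we call $f_0(x)$, is therefore negative exactly when all $h_j(x)>0$.

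Encode $x$, $r$ and a flag bit $z$ as a set, and let $f=2\Lambda r+zf_0(x)$. This is the dominant root of
$$z\,P_x(t-2\Lambda r)+(1-z)(t-2\Lambda r)^R.$$
Its coefficients are linear combinations of the products $z^ax_i^br^e$, with $a,b\in\{0,1\}$ and $e\le R$. Expanding each $r^e$ in binary expresses them over $O(nkR^2)$ known Boolean features. Use $z=1$ for $S_{x,r}$, and $z=0$, $x=0$ for $S'_r$. This gives (3) with $C=0$. ∎

## 5 Application to Other Combinatorial Functions

### 5.1 Sums of Concave Functions

Sums of concave functions of additive functions are a standard source of submodular valuations. Theorem 1 covers two common cases.

**Corollary 2.** *Fix integers $k\ge1$ and $d\ge2$. For additive $w_j$ and budgets $b_j\ge0$, the functions*
$$\sum_{j=1}^k\min(w_j(S),b_j)\qquad\text{and}\qquad\sum_{j=1}^kw_j(S)^{1/d}$$
*are learnable in polynomial time with no separation.*

*Proof.* The first function is a minimum of $2^k$ affine functions, so Corollary 1 applies.

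For the second, put $y_j=w_j(S)^{1/d}$. Let $P_S(t)$ be the product of $t-\sum_j\zeta_jy_j$ over all $d^k$ choices of $d$-th roots of unity $\zeta_1,\dots,\zeta_k$. As a formal polynomial, it has real coefficients and is unchanged when any $y_j$ is multiplied by a $d$-th root of unity. Its coefficients are therefore polynomials of degree at most $d^{k-1}$ in the quantities $y_j^d=w_j(S)$. The number $\sum_jy_j$ is a root, and no root has larger modulus. Theorem 1 applies with $R=d^k$ and $N\le(n+1)^{d^{k-1}}$. ∎

### 5.2 Graph and Matrix Functions

The maximum of $R$ polynomials of degree $k$ is a dominant root over the monomials of degree at most $kR$. This covers the best of $R$ valuations with $k$-limited nonlinear interactions, extending the case $R=1$ in [BVW16]. It also covers the largest weight of a given cut among $R$ graphs on the same vertices.

Similarly, let $A_0,\dots,A_n$ be unknown real $R\times R$ matrices, either all symmetric or all entrywise nonnegative. The largest real eigenvalue of $A_0+\sum_{i\in S}A_i$ is the dominant root of its characteristic polynomial; in the nonnegative case this is the Perron–Frobenius theorem. The coefficients have degree at most $R$, so Theorem 1 applies with $N\le(n+1)^R$.

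### 5.3 Intersections of Halfspaces

**Corollary 3.** *Fix $R$, and let $f$ be a maximum of $R$ affine functions. Given labels and comparisons of $f$ on the sample, the concept $\{S:f(S)\le0\}$ is PAC-learnable in polynomial time under every distribution.*

*Proof.* Use Corollary 1 to obtain a score $\sigma$ with values in $\{0,\dots,L-1\}$ and $\mathbb E\,\ell_\sigma\le\epsilon^2$. Let $\theta\in\{0,\dots,L\}$ be largest with $\Pr[f>0,\ \sigma<\theta]\le\epsilon$.

We claim that $\Pr[f\le0,\ \sigma\ge\theta]\le\epsilon$. This is immediate if $\theta=L$. Otherwise $\Pr[f>0,\ \sigma\le\theta]>\epsilon$, and the claim follows from
$$\Pr[f>0,\ \sigma\le\theta]\cdot\Pr[f\le0,\ \sigma\ge\theta]\le\mathbb E\,\ell_\sigma\le\epsilon^2.$$
So the hypothesis $\{\sigma<\theta\}$ has error at most $2\epsilon$. Testing the $L+1$ thresholds on $O(\epsilon^{-2}\log(L/\delta))$ fresh labeled examples finds one with error at most $3\epsilon$, with probability $1-\delta$. ∎

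## 6 Conclusion

For XOS functions with $R$ trees, the separation $R^\xi$ of [BVW16] can be reduced to 1 in time $n^{O(R)}$. Neither statistical queries nor linear separators can achieve an exponent sublinear in $R$.

Three questions remain. First, efficient learning is possible with about $n^{R+1}$ samples, while our tolerance bound suggests only that about $n^{R/2}$ are needed. Second, we have no $n^{\Omega(R)}$ lower bound against all algorithms under a standard assumption. Third, Algorithm 1 relies on exact comparisons, and we do not know how much noise can be tolerated when there is no separation.
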